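\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Drec}{\Delta_{\mathrm{rec}}}
\newcommand{\Dcoer}{\Delta_{\mathrm{coer}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Sharp Thresholds for Coercion Resistance and Receipt-Freeness
in ThreeBallot with Independent Honest Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

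\begin{abstract}
The ThreeBallot voting protocol publishes every ribbon that is cast, and it protects voters only if ballots are ``short''. We determine asymptotically how short they must be. We assume honest authorities and $n$ honest voters who vote independently and fill in their multi-ballots at random. We treat two families of ballots: one race with $c$ equally popular candidates, and $r$ independent races of an arbitrary fixed type. In both families, as the ballot grows, the advantage of a coercer who dictates a whole multi-ballot tends to zero if and only if the expected number of copies of the rarest ribbon tends to infinity. For one race this means $n/3^c\to\infty$. If the coercer dictates only the receipt and the vote, and the other two ribbons are filled in at random, the threshold for one race is $(3/2)^c$, up to a factor polynomial in $c$. For $r$ races it is $e^{(R+o(1))r}$, with an explicit constant $R$. The positive results hold against computationally unbounded attackers who hold the receipts of all voters.
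\end{abstract}

\end{frontmatter}

\section{Introduction}

ThreeBallot \cite{Rivest,RS} aims at verifiable elections without cryptography. A voter spreads her vote over three ribbons and keeps a copy of one as a receipt. All ribbons are then shuffled and posted on a bulletin board. If the ballot has many rows, the shuffle hides little. An attacker can search the board for the two ribbons that fit a given receipt, or he can order the voter to cast an unusual pattern and check that it appears. The protocol therefore comes with a \emph{short ballot assumption}: voters should far outnumber the ways to fill in a ribbon.

This assumption has proved hard to make precise. Moran, Heather and Schneider \cite{MHS} found it ambiguous, and showed that several natural readings are either unrealistically strong or insufficient for anonymity. Model checking reaches only small elections. Belardinelli, Condurache, Dima, Jamroga and Knapik \cite{BCDJK} extend its range with a bisimulation for strategic abilities, which they use to replace the bulletin board by the vote count. Their models omit receipts, and their experiments have at most nine voters. Their reduction raises a question about the protocol itself. Once receipts and coerced voters are present, how many voters are needed for the board to be as harmless as the count?

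We answer this question in a probabilistic model with honest authorities, in which $n$ honest voters vote independently and fill in their multi-ballots uniformly at random. For \emph{coercion resistance}, the attacker dictates all three ribbons. For \emph{receipt-freeness}, he dictates the receipt and the vote, and the other two ribbons are filled in at random. As the ballot grows, his advantage falls from $1-o(1)$ to $o(1)$ when $n$ crosses the following values.

\begin{center}\small
\begin{tabular}{l|c|c}
Ballot & Receipt-freeness & Coercion resistance\\ \hline
one race, $c$ equally popular candidates & $c^{O(1)}(3/2)^c$ & $3^c$\\
$r$ independent races of a fixed type & $e^{(R+o(1))r}$ & $q_{\min}^{-r}$\\
\quad e.g.\ even two-candidate races & $(3.6+o(1))^r$ & $4.5^r$
\end{tabular}
\end{center}

Here $q_{\min}$ is the probability of the rarest ribbon in a single race, and $R$ is given by \eqref{eq:R}. The last column is exact: the advantage tends to zero if and only if $n$ divided by the entry tends to infinity. For one race, the literal reading $n\gg 2^c$ of the assumption is thus too weak for coercion resistance, and exponentially stronger than receipt-freeness requires.

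The difficulty lies in the positive direction. One would like to argue that some honest voter casts the same multi-ballot as the coerced voter, but this is usually false. With $r$ two-candidate races there are $18^r$ equally likely multi-ballots, against about $4.5^r$ voters. With one race and $c^{O(1)}(3/2)^c$ voters, even a typical ribbon occurs only once on the board. We must also exclude attackers who reason about the board as a whole, for instance by listing all its decompositions into valid triples.

\subsection{Structure of the Paper and Technical Contributions}

Section~\ref{sec:setting} presents the model. Section~\ref{sec:hiding} contains the main technical result, the Hiding Theorem. Given a valid multi-ballot, complete each of its three ribbons separately to an honest multi-ballot. We show that the six new ribbons can be added to the board without being noticed, even by an attacker who knows the original multi-ballot. An entropy count proves this for typical multi-ballots. A self-correction argument then extends it to \emph{every} multi-ballot, which is needed because the coercer makes the choice. Section~\ref{sec:attacks} analyses the two matching attacks. Section~\ref{sec:thresholds} derives the thresholds (Theorems~\ref{thm:one} and~\ref{thm:many}) and returns to the counting abstraction. Section~\ref{sec:conc} concludes.

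\subsection{Related Work}

\textbf{Analyses of ThreeBallot.} Both attacks in Section~\ref{sec:attacks} are known in essence. Pattern requests are discussed in \cite{Rivest,RS}, and reconstruction from a receipt was studied by Strauss \cite{Strauss}. The success of such attacks is analysed in \cite{CKW,HSS}. K\"usters, Truderung and Vogt \cite{KTV} measure privacy and coercion resistance by the advantage of the best attacker, and evaluate these measures for ThreeBallot. Our definitions follow their approach. A receipt taken from a randomly filled multi-ballot is itself correlated with the vote \cite{CEA}. As in \cite{MPQ}, the coerced voter's receipt is here fixed independently of her vote. We know of no earlier bounds that hold against all attackers and match the attacks as the ballot grows.

\textbf{Shuffling and planted matchings.} ThreeBallot resembles the split-and-mix protocol of \cite{IKOS}, analysed further in \cite{BBGN,GMPV}, where every user draws uniform additive shares in a finite group. Reassembling the multi-ballots is a planted hypergraph matching problem \cite{ATSZ}. Wang and Hu \cite{WH} recently determined the threshold for recovering such a matching in terms of shared information. That threshold concerns randomly drawn objects. Ours concern any test applied to one adversarially chosen object.

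\textbf{Techniques.} Revealing a matching one edge at a time to bound its entropy goes back to Radhakrishnan \cite{Rad}; see also \cite{CK}. The passage from typical to arbitrary multi-ballots is inspired by the self-correction of linear functions \cite{BLR}.

\section{The Formal Setting}\label{sec:setting}

Logarithms are natural. We write $\TV$ for total variation distance, $H$ for entropy and $\KL$ for relative entropy. Inequalities between measures are pointwise.

\subsection{Ballots and Bulletin Boards}

\begin{definition}
A \emph{ballot} consists of a number $c$ of rows and a distribution $\mu$ on $\{0,1\}^c$ whose support $\V$ has at least two elements, called \emph{votes}. A \emph{ribbon} is a vector in $\{0,1\}^c$, tagged with a column $1$, $2$ or $3$. A \emph{multi-ballot} for $v\in\V$ is a triple $t=(x,y,z)$ of ribbons in columns $1,2,3$ with $x_i+y_i+z_i=1+v_i$ in every row $i$. Its \emph{receipt} is $x$.
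\end{definition}

An \emph{honest voter} draws $v$ from $\mu$, and then draws one of the $3^c$ multi-ballots for $v$ uniformly. Let $P$ be the law of her multi-ballot. It is invariant under permutations of the columns. If $\agr(u,v)$ counts the rows where $u$ and $v$ agree, each of her ribbons has law
\begin{equation}\label{eq:p}
p(u)=3^{-c}\sum_{v}\mu(v)\,2^{\agr(u,v)}.
\end{equation}
Hence $p_{\min}=\min_u p(u)\ge 3^{-c}$, and flipping one bit changes $p(u)$ by a factor of at most $2$. Let $K(u,u')=P(y=u'\mid x=u)$. This is a Markov kernel with stationary law $p$.

\begin{example}[One race]\label{ex:one}
There are $c\ge2$ candidates, and $\mu$ is uniform on the unit vectors $e_1,\dots,e_c$. These are the votes allowed in \cite{BCDJK}.
\end{example}

\begin{example}[Many races]\label{ex:many}
Fix any ballot $(b,\mu_0)$, called the \emph{race type}, and let $q$ be its ribbon law. The ballot with $r$ races has $c=rb$ and $\mu=\mu_0^{\otimes r}$. Then $p=q^{\otimes r}$ and $p_{\min}=q_{\min}^r$.
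\end{example}

\para{Completions.} A \emph{completion} of $x$ for $v$ is a pair $(y,z)$ such that $(x,y,z)$ is a multi-ballot for $v$. In the $h=\agr(x,v)$ rows with $x_i=v_i$, exactly one of $y,z$ is marked. In the other rows $y_i=z_i=v_i$. So there are $2^h$ completions, and each is determined by either of its ribbons. Let $\nu_{x,v}$ be a uniformly random one.

For a ribbon $u$ in any column, let $\bar u$ be the other two ribbons of an honest multi-ballot conditioned to contain $u$. Thus $\bar x$ is a mixture of the $\nu_{x,v}$. We use the same symbols for these random pairs and for their laws.

\para{Boards.} Sums of ribbons are \emph{formal}, that is, they are taken in the free abelian group generated by the tagged ribbons. We identify tuples and multisets of ribbons with their sums. The \emph{board} $S_n$ is the sum of $n$ independent honest multi-ballots. For a multiset $U$, we write $\bar U=\sum_{u\in U}\bar u$, with independent summands.

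\subsection{Coercion Resistance and Receipt-Freeness}

Besides the $n$ honest voters there is one coerced voter, who casts a valid multi-ballot and shows her receipt to the attacker. Serial numbers serve only to locate receipts on the board. For random multisets $\alpha,\alpha'$ independent of $S_n$, put
\[
d_n(\alpha,\alpha')=\TV(S_n+\alpha,\;S_n+\alpha').
\]
This is the best advantage of any test that tells $\alpha$ from $\alpha'$ by looking at the board. It is non-increasing in $n$.

\begin{definition}
Let $\adv(x,v,v')=d_n(\nu_{x,v},\nu_{x,v'})$. We define
\[
\Drec=\max_{x,v,v'}\adv(x,v,v'),\qquad
\Dcoer=\max_{t,v'}\ \min_{t'}\ d_n(t,t').
\]
Here $v,v'\in\V$, $t$ is a multi-ballot, and $t'$ ranges over the random multi-ballots for $v'$ that have the same receipt as $t$.
\end{definition}

In $\Drec$ the attacker demands the receipt $x$ and the vote $v$, while the voter prefers $v'$. The remaining ribbons are filled in at random, for instance by a machine. In $\Dcoer$ he demands the multi-ballot $t$, and $t'$ is the voter's counter-strategy.

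The column tags only strengthen the attacker. Our upper bounds allow them, and our attacks do not use them. Giving him the named receipts of all honest voters adds nothing further. By exchangeability, that list is a uniformly random ordering of the honest ribbons in column~$1$.

\section{Hiding Ribbons on the Bulletin Board}\label{sec:hiding}

All implied constants in this section are absolute. We use the decreasing function $g(\lambda)=\sqrt{\ln(2+\lambda)/\lambda}$.

\subsection{Indistinguishability and Planting}

It is convenient to randomise the number of voters. Let $m=n/2$, and let $S$ be the board of a Poisson number of honest voters with mean $m$. Put $d(\alpha,\alpha')=\TV(S+\alpha,S+\alpha')$. We use the following facts.
\begin{enumerate}
\item[(F1)] $d$ satisfies the triangle inequality. It does not increase when the same independent summand is added to both arguments.
\item[(F2)] If $\alpha$ and $\alpha'$ depend on a common random variable, then $d(\alpha,\alpha')$ is at most the expected distance between their conditional laws.
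\item[(F3)] If $\alpha$ and $\alpha'$ have the same fixed size, then $d_n(\alpha,\alpha')\le 2d(\alpha,\alpha')$ and $d(\alpha,\alpha')\le d_{\lfloor n/4\rfloor}(\alpha,\alpha')+8/n$.
\end{enumerate}
The first two are standard. For (F3), the number $N$ of honest voters can be read off the board, so $d=\E\,d_N$. Now use monotonicity, together with $\Pr(N\le n)\ge1/2$ (Markov) and $\Pr(N<n/4)\le 8/n$ (Chebyshev).

\begin{definition}
Let $M\ge1$ and $0\le\beta\le1$. A law $\gamma$ on pairs of ribbons is \emph{$(M,\beta)$-flat} if there is a set $F$ with $\gamma(F)\ge1-\beta$ such that the restriction $\gamma|_F$ is at most $M^2\,p\otimes p$, and both marginals of $\gamma|_F$ are at most $Mp$.
\end{definition}

For fixed $x$ the laws $\nu_{x,v}$ have disjoint supports. So if all of them are $(M,\beta)$-flat, then so is $\bar x$. The next lemma says that a flat pair can be planted unnoticed in the multi-ballots of two honest voters.

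\begin{lemma}[Planting]\label{lem:plant}\mbox{}
\begin{enumerate}
\item[(a)] For $T\sim P$ we have $d(T,0)\le m^{-1/2}$. For every ribbon $u$ we have $d(u+\bar u,0)\le (mp(u))^{-1/2}$.
\item[(b)] If $(y,z)$ has an $(M,\beta)$-flat law, then
\[
d(y+z+\bar y+\bar z,\;0)\le\sigma:=\beta+2\sqrt{M/m+M^2/m^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The honest multi-ballots form a Poisson process with intensity $mP$. Take any Poisson process on a finite set, and add one point drawn from its normalised intensity on a subset $B$. The new law has density $N(B)/\E N(B)$ with respect to the old one, where $N(B)$ counts the points in $B$. This density has variance $1/\E N(B)$, which gives (a).

For (b), split the process into two independent ones, each of intensity $mP/2$. Add $y+\bar y$ to the first and $z+\bar z$ to the second. Let $N_1(y)$ and $N_2(z)$ count the occurrences of $y$ in the first process and of $z$ in the second. Let $\gamma'=\gamma|_F$ have marginals $\gamma_1',\gamma_2'$. The density of the new law is at least
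\[
f=\sum_{y,z}\gamma'(y,z)\,\frac{N_1(y)}{mp(y)/2}\,\frac{N_2(z)}{mp(z)/2}.
\]
We have $\E f\ge1-\beta$. The counts are independent Poisson variables, so
\[
\operatorname{Var}f=\sum_y\frac{2\gamma'_1(y)^2}{mp(y)}+\sum_z\frac{2\gamma'_2(z)^2}{mp(z)}
+\sum_{y,z}\frac{4\gamma'(y,z)^2}{m^2p(y)p(z)}\le\frac{4M}{m}+\frac{4M^2}{m^2}.
\]
The distance is at most $\E(1-f)_+\le\beta+\sqrt{\operatorname{Var}f}$.
\end{proof}

\subsection{Typical Multi-Ballots}

The \emph{defect} of a fixed multi-ballot $t=(x,y,z)$ is
\[
\delta(t)=d(\bar x+\bar y+\bar z,\;0).
\]
To interpret it, suppose that the attacker finds $x,y,z$ on the board and removes them. If one voter cast all three, an honest board remains. If three different voters cast them, an honest board plus $\bar x+\bar y+\bar z$ remains. A small defect means that he cannot tell a genuine multi-ballot from an accidental one.

\begin{proposition}\label{prop:typical}
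If $\bar u$ is $(M,\beta)$-flat for every ribbon $u$, then
\[
\eta:=\E_{t\sim P}\,\delta(t)=O\big(g(n/M)+\sqrt c\,\beta^{1/4}\big).
\]
\end{proposition}

\begin{proof}
We may assume $n\ge24M$, since otherwise the bound is trivial. Put $n'=\lfloor n/4\rfloor$.

\emph{A weight on triples.} Let $L=P/(p\otimes p\otimes p)$, so that $L\le p_{\min}^{-2}\le9^c$. Let $\T$ be the set of multi-ballots such that, for each of the three ribbons $u$, the other two lie in the set witnessing the flatness of $\bar u$. Then $P(\T)\ge1-3\beta$. By flatness, $L1_\T\le M^2$, and averaging $L1_\T$ over any one argument with respect to $p$ gives at most $M$.

Put $G=L1_\T+\beta$. This is positive $P$-almost surely, and
\begin{equation}\label{eq:trunc}
\E_P\ln(L/G)\le3\beta\ln(9^c/\beta)=O(c\sqrt\beta),
\end{equation}
where the middle term is $0$ if $\beta=0$.

Take $s$ independent honest multi-ballots $(x_i,y_i,z_i)$, and let
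\[
W_s=\sum_{j,l\le s}\E\,G(x_1,y_j,z_l).
\]
Apart from the constant $\beta$, the term with $j=l=1$ is at most $M^2$, and each term with $1,j,l$ distinct is at most $1$. In each of the other $3(s-1)$ terms one ribbon is independent of the other two, so the term is at most $M$. Therefore
\begin{equation}\label{eq:W}
W_s\le s^2(1+\beta)(1+2M/s)^2 .
\end{equation}

\emph{The entropy count.} Shuffle the $y_i$ into a list $Y$ and the $z_i$ into a list $Z$ by independent uniform permutations $\pi,\tau$, so that $Y_{\pi(i)}=y_i$ and $Z_{\tau(i)}=z_i$. Let $D_s=(x_1,\dots,x_s,Y,Z)$ and $H_s=H(\pi(1),\tau(1)\mid D_s)$.

We compare two laws of a triple $(D_s,j,l)$. In the \emph{true} law, $(j,l)=(\pi(1),\tau(1))$. The \emph{tilted} law gives $(D_s,j,l)$ the probability $\Pr(D_s)\,G(x_1,Y_j,Z_l)/W_s$. The relative entropy of the true law with respect to the tilted one is
\[
\kappa_s=\ln W_s-\E_P\ln G-H_s\ \ge 0.
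\]
Now take $n'$ voters and reveal the pairs $(\pi(i),\tau(i))$ in order. Deleting the revealed voters leaves an independent instance of the same experiment with fewer voters. By the chain rule,
\begin{align*}
\sum_{s\le n'}H_s&=H(\pi,\tau\mid D_{n'})=H(D_{n'},\pi,\tau)-H(D_{n'})\\
&\ge n'H(P)+2\ln(n'!)-3n'H(p)=2\ln(n'!)-n'\,\E_P\ln L .
\end{align*}
The inequality holds because each of the $3n'$ entries of $D_{n'}$ has law $p$. Combined with \eqref{eq:W}, this gives
\[
\sum_{s\le n'}\kappa_s\le n'\beta+n'\,\E_P\ln(L/G)+2\sum_{s\le n'}\ln(1+2M/s).
\]
By comparison with an integral, the last sum is at most $2M(1+\ln(1+n'/2M))$. Using \eqref{eq:trunc}, we find $s$ with $n'/2<s\le n'$ and
\[
\kappa_s=O\big(g(n/M)^2+c\sqrt\beta\big).
\]

\emph{Comparing the boards.} For this $s$, map $(D_s,j,l)$ to the triple $t=(x_1,Y_j,Z_l)$ together with the sum of all the other ribbons. The image of the true law is the law of $(t,S_{s-1})$, where $t\sim P$ is independent of $S_{s-1}$.

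For the tilted law, we may let $j$ and $l$ index voters instead of positions. Suppose that $1,j,l$ are distinct. Weighting by $L(x_1,y_j,z_l)$ changes the law of $t$ from $p\otimes p\otimes p$ to $P$. It does not change the conditional law of the other ribbons, which is that of $S_{s-3}+\bar t$. So the image of the tilted law dominates $(s-1)(s-2)/W_s$ times the law of $(t,S_{s-3}+\bar t)$, with $t\sim P$, restricted to $t\in\T$. By \eqref{eq:W}, this image is within distance $O(\beta+M/s)$ of the unrestricted law.

Pinsker's inequality now gives
\[
\E_{t\sim P}\,\TV(S_{s-1},\,S_{s-3}+\bar t\,)=O\big(g(n/M)+\sqrt c\,\beta^{1/4}\big).
\]
The left side is $\E_t\,d_{s-3}(T+T',\bar t\,)$ for independent $T,T'\sim P$. We conclude by monotonicity, (F3) and Lemma~\ref{lem:plant}(a).
\end{proof}

\subsection{Hiding Theorem}

Proposition~\ref{prop:typical} says nothing about a particular multi-ballot, which may have probability far below $\eta$. To reach all multi-ballots we need some regularity of $\mu$. In Section~\ref{sec:thresholds} we verify it for both examples, with $A$ polynomial in $c$.

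\begin{definition}
A ballot is \emph{$A$-regular}, where $A\ge c$, if the following hold for some integer $\ell\ge2$ with $2^\ell\le A$.
\begin{enumerate}
\item[(R1)] $K^\ell(u,u')\le Ap(u')$ for all $u,u'$.
\item[(R2)] There is a probability distribution $\mu'\le A\mu$, possibly a point mass, whose ribbon law $p'$ and kernel $K'$ satisfy $p(u)p(u')\le A\,p'(u)K'^{\,\ell}(u,u')$ for all $u,u'$.
\item[(R3)] For independent $u,u'\sim p$ and every $i$, the law of $(u_1,\dots,u_i,u'_{i+1},\dots,u'_c)$ is at most $Ap$.
\item[(R4)] Every $v\in\V$ equals, in $\mathbb Z^c$, a signed sum of at most $A$ random votes. The signs are fixed and add up to $1$, and each of these votes has law at most $A\mu$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:all}
If the ballot is $A$-regular and every $\bar u$ is $(M,\beta)$-flat, then every multi-ballot $t$ satisfies $\delta(t)\le3A\sigma+147A^8\eta$.
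\end{proposition}

\begin{proof}
For a formal sum $f$ of ribbons, let $\|f\|\in[0,\infty]$ be the infimum of $\sum_k\delta(t_k)$ over all representations $f=\sum_k\pm t_k$ by multi-ballots. This function is symmetric and subadditive. For a multiset $U$ we have
\begin{equation}\label{eq:norm}
d(\bar U,0)\le\|U\| .
\end{equation}
Indeed, a representation can be written as $U+\sum_{k\in I}t_k=\sum_{k\in J}t_k$. Then $\bar U+\sum_{I}\bar t_k$ and $\sum_{J}\bar t_k$ have the same law, and by (F1) adding or removing $\bar t_k$ costs at most $\delta(t_k)$.

\emph{Step 1: reduction to typical ribbons.} Let $U$ be a fixed multiset, and let $U'$ be a sample of $\bar U$. By (F2) and (F1), the distance from $U'$ to $U'+\overline{U'}$ is at most $\E\,d(\overline{U'},0)$, where $d$ is evaluated at each realised value of $U'$. Moreover, $U'+\overline{U'}$ is a sum of $|U|$ independent terms of the form in Lemma~\ref{lem:plant}(b). Hence
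\[
d(\bar U,0)\le|U|\,\sigma+\E\,d(\overline{U'},0).
\]
Put $U_0=t$ and let $U_{s+1}$ be a sample of $\bar U_s$, so that $|U_s|=3\cdot2^s$. Iterating and using \eqref{eq:norm}, we get
\begin{equation}\label{eq:tree}
\delta(t)\le3A\sigma+\E\|U_\ell\| .
\end{equation}
Each of the at most $3A$ ribbons of $U_\ell$ is obtained from a ribbon of $t$ by $\ell$ steps of $K$. By (R1), its law is at most $Ap$. Also, $U_s+U_{s+1}$ is a sum of $|U_s|$ multi-ballots. So $U_\ell$ is a signed sum of at most $3A$ multi-ballots. These need not be typical, and the remaining steps produce a better representation.

\emph{Step 2: moving a mark between ribbons.} Let $\partial_iu=u[i{\leftarrow}1]-u[i{\leftarrow}0]$ be the formal difference of the two ribbons obtained by overwriting row $i$ of $u$.

Take an honest multi-ballot $(x,y,z)$ for a vote $v\sim\mu'$. Overwrite its row $i$ with $(1,0,v_i)$ to get $t'$, and with $(0,1,v_i)$ to get $t''$. Both are multi-ballots, each with law at most $3AP$, and $t'-t''=\partial_ix-\partial_iy$. Thus $\E\|\partial_ix-\partial_iy\|\le6A\eta$. The same holds for any two distinct columns.

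Apply this along a stationary $K'$-chain with $\ell$ steps, placing consecutive ribbons in distinct columns. Since $\ell\ge2$, the columns of the two ends can be prescribed freely. By (R2), independent $u,u'\sim p$ in any given columns satisfy
\begin{equation}\label{eq:der}
\E\|\partial_iu-\partial_iu'\|\le6A^2\ell\eta\le6A^3\eta .
\end{equation}

\emph{Step 3: linearisation.} Draw $\zeta=(\zeta^1,\zeta^2,\zeta^3)\sim P$ independently of everything else, and let $v^\zeta$ be its vote. For a ribbon $u$ in column $j$, define
\[
\Phi(u)=\zeta^j+\sum_{i\le c}(u_i-\zeta^j_i)\,\partial_i\zeta^1 ,
\]
and extend $\Phi$ additively to formal sums. Let $w^i=(u_1,\dots,u_i,\zeta^j_{i+1},\dots,\zeta^j_c)$, in column $j$. Telescoping gives $u=\zeta^j+\sum_i(u_i-\zeta^j_i)\,\partial_iw^i$. Hence
\[
\|u-\Phi(u)\|\le\sum_{i\le c}\|\partial_iw^i-\partial_i\zeta^1\| .
\]
Let $u\sim p$, and compare both $\partial_iw^i$ and $\partial_i\zeta^1$ with $\partial_iu^*$ for an independent $u^*\sim p$. By (R3) and \eqref{eq:der},
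\begin{equation}\label{eq:lin}
\E\|u-\Phi(u)\|\le c(A+1)\,6A^3\eta\le12A^5\eta .
\end{equation}

\emph{Step 4: images of multi-ballots.} The map $\Phi$ sends every multi-ballot for $v$ to the same element
\[
\Psi(v)=\zeta^1+\zeta^2+\zeta^3+\sum_i(v_i-v_i^\zeta)\,\partial_i\zeta^1,
\]
which is affine in $v$. Apply \eqref{eq:lin} to the three ribbons of an honest multi-ballot. This gives $\E\|\Psi(V)\|\le\eta+36A^5\eta$ for $V\sim\mu$. By (R4), it follows that $\E\|\Psi(v)\|\le37A^7\eta$ for every fixed $v\in\V$.

We now use the two properties of $U_\ell$ found in Step 1:
\begin{align*}
\E\|U_\ell\|&\le\E\sum_{u\in U_\ell}\|u-\Phi(u)\|+\E\|\Phi(U_\ell)\|\\
&\le3A\cdot A\cdot12A^5\eta+3A\cdot37A^7\eta\le147A^8\eta .
\end{align*}
Together with \eqref{eq:tree}, this proves the claim.
\end{proof}

\begin{theorem}[Hiding]\label{thm:hiding}
Let the ballot be $A$-regular, and put $\mathcal E=g(n/M)+\sqrt c\,\beta^{1/4}$.
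\begin{enumerate}
\item If every $\bar u$ is $(M,\beta)$-flat, then any two multi-ballots satisfy
\[
d_n(t,t')=O\big(A^8\mathcal E+(np_{\min})^{-1/2}\big).
\]
In particular, $\Dcoer$ obeys this bound.
\item If every $\nu_{x,v}$ is $(M,\beta)$-flat, then $\Drec=O(A^8\mathcal E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $n\ge M$, so that $\sigma=O(\mathcal E)$. In both cases every $\bar u$ is flat. By Propositions~\ref{prop:typical} and~\ref{prop:all}, $\delta(t)=O(A^8\mathcal E)$ for every $t$.

For the first item, we have $d(t,t+\bar t\,)\le\delta(t)$. Since $t+\bar t=(x+\bar x)+(y+\bar y)+(z+\bar z)$, Lemma~\ref{lem:plant}(a) gives
\[
d(t,0)\le\delta(t)+3(mp_{\min})^{-1/2}.
\]

For the second item, let $(y,z)\sim\nu_{x,v}$. By (F2), the distance from $y+z$ to $\bar x+(y+z+\bar y+\bar z)$ is at most $\E\,\delta(x,y,z)$. Lemma~\ref{lem:plant}(b) removes the bracket, so
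\begin{equation}\label{eq:rec}
d(\nu_{x,v},\bar x)\le\sigma+\E_{(y,z)\sim\nu_{x,v}}\,\delta(x,y,z).
\end{equation}
The law $\bar x$ does not depend on $v$. Both items now follow from the triangle inequality and (F3).
\end{proof}

\begin{remark}
These bounds survive the addition of any further voters who act independently of those considered. They also extend to independent voters whose multi-ballot laws only dominate $\theta P$, for some $\theta>0$. Each such voter draws from $P$ with probability $\theta$. We may tell the attacker who did so, and show him the multi-ballots of the rest. This replaces $n$ by $\lfloor\theta n/2\rfloor$, at an additive cost of $e^{-\theta n/8}$.
\end{remark}

\section{Matching Attacks}\label{sec:attacks}

Both attacks below apply to every ballot. They use only the untagged board and the coerced voter's receipt.

\begin{proposition}[Pattern request]\label{prop:pattern}
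If $p_{\min}\le1/6$, then $\Dcoer\ge(1-6p_{\min})^n$.
\end{proposition}

\begin{proof}
Choose $v,v'\in\V$ and a row $i$ with $v_i=1$ and $v_i'=0$. Let $y$ be a rarest ribbon with row $i$ set to $1$, so that $p(y)\le2p_{\min}$. The attacker demands a multi-ballot $(x,y,z)$ for $v$ whose row $i$ is $(1,1,0)$. He then checks that $y$ occurs on the board, not counting the receipt.

An obedient voter always passes this test. A voter who casts $v'$ with receipt $x$ must leave row $i$ unmarked on her other two ribbons. She passes only if an honest voter casts $y$, and each does so with probability at most $3p(y)$.
\end{proof}

\begin{proposition}[Reconstruction]\label{prop:recon}
Fix $x$, $v$ and $M>0$, and put $h=\agr(x,v)$. Let $\mathcal A$ be the set of completions $(y,z)$ of $x$ for $v$ with
\[
p(y)p(z)\le2^{-h}M^{-2}\qquad\text{and}\qquad p(y),\,p(z)\le1/M.
\]
If the voter casts $v'\ne v$ with receipt $x$, then the rest of the board contains a pair from $\mathcal A$ with probability at most $9n/M+9n^2/M^2$. Consequently,
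\[
\adv(x,v,v')\ge\nu_{x,v}(\mathcal A)-9n/M-9n^2/M^2 .
\]
\end{proposition}

\begin{proof}
The voter's own two ribbons do not form a pair from $\mathcal A$. Three cases remain.

Ribbons from two different honest voters can be chosen in at most $9n^2$ ways. Each choice lies in $\mathcal A$ with probability at most $2^h\cdot2^{-h}M^{-2}$.

Each of the voter's two ribbons has at most one partner in $\mathcal A$. That partner is among the honest ribbons with probability at most $3n/M$.

Finally, consider two ribbons of the same honest voter. Fix $(y,z)\in\mathcal A$. The probability that two given columns hold $y$ and $z$ is $3^{-c}\mu(C)$, where $C$ is the set of votes that agree with $y$ in all rows with $y_i=z_i$. Since $y$ and $z$ differ in $h$ rows, every vote $w$ has $\agr(y,w)+\agr(z,w)\ge h$. By \eqref{eq:p} and the Cauchy--Schwarz inequality,
\[
\sqrt{p(y)p(z)}\ge2^{h/2}\,3^{-c}\mu(C).
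\]
So $3^{-c}\mu(C)\le2^{-h}/M$, and summing over $\mathcal A$ gives at most $1/M$. As $\mathcal A$ is symmetric, there are $3n$ choices of a voter and a pair of columns to consider.

The three contributions add up to the stated bound. If the voter casts $v$, her own pair lies in $\mathcal A$ with probability $\nu_{x,v}(\mathcal A)$.
\end{proof}

\section{The Thresholds}\label{sec:thresholds}

\subsection{One Race}

\begin{theorem}\label{thm:one}
Consider one race with $c$ equally popular candidates and $n=n(c)$ honest voters. Put $\lambda=n(2/3)^c$. There is an absolute constant $B$ such that the following hold, with limits taken as $c\to\infty$.
\begin{enumerate}
\item $\Dcoer\to0$ if and only if $n/3^c\to\infty$. If $n/3^c\to0$, then $\Dcoer\to1$.
\item If $\lambda\ge c^B$, then $\Drec\to0$. If $\lambda\to0$, then $\Drec\to1$.
\item For all $v\ne v'$, every receipt $x$ has $\adv(x,v,v')\ge1-18\lambda-36\lambda^2$. A random receipt has $\E_{x\sim p}\,\adv(x,v,v')=O(g(\lambda))$.
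\end{enumerate}
\end{theorem}

\begin{proof}
Let $|u|$ be the number of marks on $u$, and let $p_0(u)=(2/3)^c2^{-|u|}$. Under $p_0$, the rows are marked independently with probability $1/3$. Let $p_k$ and $K_k$ be the ribbon law and the kernel for the fixed vote $e_k$. Each $p_k$, and hence $p$, lies between $p_0/2$ and $2p_0$. The fully marked ribbon shows that $3^{-c}\le p_{\min}\le2\cdot3^{-c}$.

\emph{Flatness.} Let $h=\agr(x,v)$. Every completion of $x$ for $v$ has $|y|+|z|\in\{h,h+2\}$ and $|y|,|z|\le h+1$. Therefore
\begin{gather*}
\tfrac1{16}\,2^{-h}(2/3)^{2c}\le p(y)p(z)\le4\cdot2^{-h}(2/3)^{2c},\\
\tfrac14\,2^{-h}(2/3)^c\le p(y),\,p(z)\le2(2/3)^c .
\end{gather*}
By the lower bounds, every $\nu_{x,v}$ is $(4(3/2)^c,0)$-flat. By the upper bounds, the set $\mathcal A$ of Proposition~\ref{prop:recon} with $M=(3/2)^c/2$ contains all completions. This proves the first half of item 3 and the second half of item 2.

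\emph{Regularity.} Let $\ell=\lceil\log_2(4c)\rceil$. The kernel $K_k$ acts independently on the rows. In a row other than $k$, it sends $1$ to $0$, and it sends $0$ to a fair bit. In row $k$ the roles of $0$ and $1$ are exchanged. These two-state chains have second eigenvalue $-1/2$. After $\ell$ steps, each probability is within a factor $1\pm2^{1-\ell}$, hence $1\pm1/(2c)$, of its stationary value.

It follows that $K_1^\ell(u,\cdot)\ge p_1/2$. Since $p\le4p_1$, condition (R2) holds for the point mass at $e_1$ once $A\ge\max(c,32)$.

For (R1), the probability of the vote $e_k$ given a ribbon $u$ is $p_k(u)/(cp(u))\le4/c$. So $K^\ell$ is at most $4^\ell$ times the average of the products $K_{k_1}\cdots K_{k_\ell}$. Consider the density of such a product with respect to $p_0$. Each row among $k_1,\dots,k_\ell$ contributes a factor of at most $3$, and every other row at most $1+1/(2c)$. Thus $K^\ell(u,\cdot)\le2\cdot12^\ell p_0\le4\cdot12^\ell p$.

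The law in (R3) is at most $4p_0\le8p$. In (R4) we take the single vote $v$, whose law is at most $c\mu$. So the ballot is $A$-regular with $A=c^{O(1)}$.

\emph{Conclusion.} Theorem~\ref{thm:hiding} gives
\[
\Drec\le c^{O(1)}g(\lambda),\qquad \Dcoer\le c^{O(1)}g(\lambda)+O\big(\sqrt{3^c/n}\big).
\]
The first bound completes item 2. If $n\ge3^c$, then $\lambda\ge2^c$, so the second bound and Proposition~\ref{prop:pattern} give item 1.

Finally, average \eqref{eq:rec} over the receipt and the vote of an honest voter. The result is at most $\sigma+\eta$. By symmetry, it is unchanged if we condition on the vote $e_k$. Since $p\le4p_k$, we get $\E_{x\sim p}\,d(\nu_{x,e_k},\bar x)=O(g(\lambda))$ for every $k$. With (F3), this completes item 3.
\end{proof}

\subsection{Many Races}

Fix a race type $(b,\mu_0)$. For $a\in\{0,1\}^b$ and a vote $w$ in the support of $\mu_0$, let $\nu_{a,w}$ and $\bar a$ denote completions within one race. Define
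\begin{equation}\label{eq:R}
R=\max_{a,w}\tfrac12\KL(\nu_{a,w}\,\|\,q\otimes q)
=\max_{a,w}\Big(\E_{(y,z)\sim\nu_{a,w}}\ln\frac1{q(y)}-\frac{\agr(a,w)}2\ln2\Big).
\end{equation}

\begin{theorem}\label{thm:many}
Consider $r$ independent races of a fixed type and $n=n(r)$ honest voters. Fix $\varepsilon>0$ and let $r\to\infty$.
\begin{enumerate}
\item $\Dcoer\to0$ if and only if $nq_{\min}^r\to\infty$. If $nq_{\min}^r\to0$, then $\Dcoer\to1$.
\item If $n\ge e^{(R+\varepsilon)r}$, then $\Drec\to0$. If $n\le e^{(R-\varepsilon)r}$, then $\Drec\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants may depend on the race type and on $\varepsilon$.

\emph{Regularity.} The kernel of one race is reversible with respect to $q$. If $w$ is a possible vote, every ribbon moves to the ribbon $w$ with positive probability. So this kernel is irreducible and aperiodic. For some $\ell=O(\ln r)$, all its $\ell$-step probabilities are within a factor $1\pm1/(2r)$ of $q$. Then $p/2\le K^\ell(u,\cdot)\le2p$, which gives (R1), and (R2) with $\mu'=\mu$.

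In (R3) the races remain independent, and all but one have law $q$. So the law is at most $3^bp$. For (R4), let $V\sim\mu$, and let $V^j$ be $V$ with its $j$th race replaced by that of $v$. Then $v=V+\sum_j(V^j-V)$, and the law of each $V^j$ is at most a constant times $\mu$. So the ballot is $A$-regular with $A=r^{O(1)}$.

\emph{Flatness.} Let $\gamma=\gamma_1\otimes\dots\otimes\gamma_r$, where each $\gamma_j$ is one of the finitely many laws $\nu_{a,w}$ or $\bar a$. Suppose that $\KL(\gamma_j\,\|\,q\otimes q)\le2\rho$ for all $j$. The two marginals of $\gamma_j$ are equal. By subadditivity of entropy, each has relative entropy at most $\rho$ with respect to $q$.

Under $\gamma$, consider the log-likelihood ratio of $\gamma$ against $p\otimes p$, and those of its two marginals against $p$. Each is a sum of $r$ bounded independent terms, with means at most $2\rho$, $\rho$ and $\rho$ respectively. By Hoeffding's inequality, for each fixed $\varepsilon'>0$ the law $\gamma$ is $(e^{(\rho+\varepsilon')r},e^{-\Omega(r)})$-flat, uniformly in the choice of factors.

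\emph{Item 1.} Every $a$ is compatible with at least two votes, so $H(\bar a)>0$. Hence
\[
\rho:=\max_a\tfrac12\KL(\bar a\,\|\,q\otimes q)\le\ln\frac1{q_{\min}}-\tfrac12\min_aH(\bar a)<\ln\frac1{q_{\min}} .
\]
Choose $\varepsilon'$ with $\rho+2\varepsilon'=\ln(1/q_{\min})$, and let $M=e^{(\rho+\varepsilon')r}$. If $nq_{\min}^r\ge1$, then $n/M\ge e^{\varepsilon'r}$, so $A^8\mathcal E$ is exponentially small. Theorem~\ref{thm:hiding} and Proposition~\ref{prop:pattern} give the claim.

\emph{Item 2.} The first claim follows from Theorem~\ref{thm:hiding}, taking $\rho=R$ and $\varepsilon'=\varepsilon/2$.

For the second, let $(a,w)$ attain the maximum in \eqref{eq:R}. Take $x=(a,\dots,a)$ and $v=(w,\dots,w)$, so that $h=r\,\agr(a,w)$. Let $M=e^{(R-\varepsilon/2)r}$. By the law of large numbers, a random completion satisfies $p(y),p(z)\le2^{-h/2}/M$ with probability $1-o(1)$. So $\nu_{x,v}(\mathcal A)\to1$ in Proposition~\ref{prop:recon}, while $n/M\to0$.
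\end{proof}

\begin{example}
In a race between two equally popular candidates, $q(00)=q(11)=2/9$ and $q(01)=q(10)=5/18$. So $1/q_{\min}=4.5$. For $\agr(a,w)=0,1,2$, the expression in \eqref{eq:R} equals $\ln3.6$, $\frac12\ln8.1$ and $\frac12\ln4.05$ respectively. So $e^R=3.6$.
\end{example}

\subsection{Discussion: the Board and the Count}

In \cite{BCDJK}, coercion is expressed through the formula $K_{att}(ch=k)$, which says that the attacker knows the voter's choice to be $k$. In our model we read it as saying that the attacker's final view is impossible under every other choice.

\begin{corollary}
In the setting of Theorem~\ref{thm:one}, suppose that the voter chooses $k$, shows an arbitrary fixed receipt, and completes it at random. Then $K_{att}(ch=k)$ holds at the end with probability at least $1-c(18\lambda+36\lambda^2)$ and at most $\Drec$. If the count is published instead of the board, this probability is $c^{-n}$.
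\end{corollary}

\begin{proof}
The attacker can exclude a candidate $k'$ if the board contains no completion of the receipt for $e_{k'}$. The lower bound follows from Proposition~\ref{prop:recon}, applied as in Theorem~\ref{thm:one}, and a union bound over $k'$. The views satisfying the formula have probability zero under any other choice, which gives the upper bound.

Every receipt is compatible with every vote. So if only the count is published, the voter could have exchanged votes with any honest voter. The attacker then knows her choice exactly when all $n$ honest voters chose $k$.
\end{proof}

Thus, in the presence of receipts, the board and the count give opposite answers when $1\le n=o((3/2)^c/c)$. They give asymptotically the same answer when $n\ge c^B(3/2)^c$.

\section{Conclusions}\label{sec:conc}

For one race with equally popular candidates, and for many independent races of a fixed type, we have located the number of honest voters at which ThreeBallot starts to protect a coerced voter. Against dictated multi-ballots, it is necessary and sufficient that every single ribbon be expected many times. Against dictated receipts with random completion, exponentially fewer voters can suffice. In both cases, an attacker who analyses the whole board does not improve on the exponential rate of the simple known attack.

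\textbf{Future Work.} The polynomial factors in the Hiding Theorem are large, so our upper bounds do not yet give useful figures for a precinct of realistic size. We do not know whether the factor $c^B$ in Theorem~\ref{thm:one} can be removed for all receipts, as it can for random ones. Exact thresholds for correlated races, and the effect of dishonest authorities, are also outside the present results.

\end{document}
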